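# Minimax rates for time-varying coefficients in Poisson panel count data with an unbounded covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Poisson panel counts with mean $\mu_0(t)\exp\{\beta(t)Z\}$, where $Z\ge0$ is scalar and $\beta$ is positive, nondecreasing and Hölder of order $s$. The baseline is any continuous nondecreasing function between two positive constants. Visits are separated, with intensity bounded above and below. Wang & Yu (2019) state the rate $n^{-s/(2s+1)}$ for $\beta(t_0)$, allowing an unbounded covariate but requiring bounded counts. We determine how far this rate can be improved without the bound on the counts. For an exponential covariate tail of rate $\kappa$, we find the minimax exponent for every $\theta=\beta(t_0)/\kappa$ when visits are tied on a grid, independent of the covariate, or dependent on it through an unknown bounded density ratio. The three exponents agree for $\theta\le1$ and all differ for $1<\theta<4$. For a polynomial tail of index $\lambda>2$ and untied visits, the minimax rate is $\{(\log n)^{2\lambda-1}/n^2\}^{s/(s+2)}$, both pointwise and uniformly. With untied visits, no covariate of finite variance permits a rate faster than $n^{-2s/(s+2)}$, even if the counts are replaced by their means.

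## 1. Introduction

In a panel count study, the cumulative number of events experienced by a subject is recorded at a few visits, whose times differ between subjects. The subjects may be of very unequal size. For example, they may be towns or firms, with $Z$ the logarithm of size, so that the mean $\mu_0(t)\exp\{\beta(t)Z\}$ describes a scaling law whose exponent changes over time. If size has a Pareto distribution, then $Z$ has an exponential tail and a few subjects have very large counts. Their log means are observed precisely, but this is useful only to the extent that the unknown baseline can be removed.

Hu et al. (2003) and Wellner & Zhang (2007) studied the model with a constant coefficient, and Zhao et al. (2018) estimated a time-varying coefficient by splines. Wang & Yu (2019) proposed a local polynomial partial likelihood based on a Poisson working model. For a coefficient with $s$ derivatives, their normal limit corresponds to the rate $n^{-s/(2s+1)}$. Two features of their paper motivate ours. First, the covariate needs only $\lambda>2$ moments, and a heavy tail appears only as a cost, through a restriction on the bandwidth. Their conditions also require bounded counts and finite information. Second, their likelihood removes the baseline by comparing subjects seen at exactly the same time; without ties, its score is identically zero. We ask what a heavy tail can gain in the Poisson model, and how much of that gain requires ties.

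Heavy-tailed regressors are known to accelerate estimation in linear models (Samorodnitsky et al., 2007). With a nonparametric baseline, the closest work we know is that of Gao & Han (2020) on treatment effects observed with a common noise level. For random designs and Hölder exponents at most one, they found the minimax rate up to logarithms, including a regime governed by the closest pairs. We take from them the use of rare close pairs and the discarding of poorly matched observations. Kennedy et al. (2024) and Hou & Li (2026) studied related problems at a fixed noise level, the latter showing that a rough design density can slow estimation. That knowledge of an ancillary design can matter goes back to Robins & Ritov (1997).

Our problem has no common noise level. Precision is determined by the regressor itself, and the most precise subjects are the hardest to match. We show that this conflict produces phase transitions in the value of the coefficient being estimated. The upper bounds use pairs of subjects and hold for every $s>0$. The lower bounds use a random monotone baseline on many scales and, for covariate-dependent visits, a visit law that conceals the effect on the most precise subject in each short interval.

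The model and estimators are given in §2 and the theorems in §3. In §4 we work out the case $s=2$, and §5 discusses the limitations. The proofs are in the Appendices.

## 2. The mean function model and estimation from paired visits

### 2.1. The model and the visit schemes

We observe $n$ independent and identically distributed subjects. Each has a covariate $Z\ge0$, a finite set $O\subset[0,1]$ of visit times, and counts $N(t)$ for $t\in O$. Counting starts before the observation period $[0,1]$, and
$$E\{N(t)\mid Z=z,O\}=\Lambda(t\mid z)=\exp\{\alpha(t)+\beta(t)z\},\qquad \alpha=\log\mu_0. \tag{1}$$

Fix $A,L,s>0$ and $0<b_0<b_1$, and put $p=\lceil s\rceil-1$. Let $\mathcal A$ be the set of continuous nondecreasing functions from $[0,1]$ to $[-A,A]$. Let $\mathcal B$ be the set of nondecreasing functions from $[0,1]$ to $[b_0,b_1]$ whose derivatives of orders $1,\dots,p$ are bounded by $L$ and which satisfy
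$$|\beta^{(p)}(t)-\beta^{(p)}(u)|\le L|t-u|^{s-p}.$$
When $Z$ is unbounded, monotonicity of $\beta$ is forced by that of the mean functions.

Fix a target $t_0\in(0,1)$, a covariate distribution $F$ and a visit distribution $V$. We compare three schemes.

* *Independent visits.* The law of $(Z,O)$ is $F\times V$.
* *Dependent visits.* The law of $(Z,O)$ has an unknown density with respect to $F\times V$, with values in $[1/2,2]$.
* *Tied visits.* Appointments are generated as in the dependent scheme, but each takes place at the nearest point of $\{t_0+(k+1/2)\Delta:k\in\mathbb Z\}\cap[0,1]$. The statistician chooses the mesh $\Delta=\Delta_n$.

The grid omits $t_0$, so it creates ties without concentrating visits at the target. We call the first two schemes untied.

### 2.2. Estimation by thinning

Our first estimator combines pairwise comparisons (Honoré & Powell, 2005) with inversion of a sign statistic (Sen, 1968). It has a bandwidth $h$, a covariate level $\zeta\ge0$, a width $\Gamma$ and an integer $m$.

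Divide each block $B_k=[t_0+2kh,t_0+(2k+1)h]$, $k=0,\dots,p$, into $m$ equal cells. Call a subject lower if $\zeta\le Z\le\zeta+\Gamma$, and upper if $Z\ge\zeta+\Gamma+1$. Among subjects visiting each cell, form as many disjoint upper–lower pairs as possible, matching in order of subject index. To simplify the analysis, only the first $n'$ subjects are used, where $n'$ is an independent Poisson variable with mean $n/2$, truncated at $n$.

Consider a pair with upper member $i$, lower member $j$ and visit times $T_i,T_j$. With independent uniform variables $U_{i1},U_{i2},\dots$ on $[0,1]$, define
$$S_{ij}(x)=\operatorname{sign}\Big[\sum_{l=1}^{N_i(T_i)}1\{U_{il}\le e^{-x(Z_i-Z_j)}\}-N_j(T_j)\Big],\qquad x\ge0. \tag{2}$$
This is nonincreasing in $x$. For Poisson counts and $x=\beta(T_i)$, the thinned count in (2) is Poisson with mean $\Lambda(T_i\mid Z_j)$, so thinning removes the difference between the covariates exactly. Put
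$$S_k(g)=\sum_{\text{pairs in }B_k}S_{ij}\{g(T_i)\},\qquad \hat\beta\in\arg\min_{g\in\mathcal B}\max_k|S_k(g)|. \tag{3}$$

### 2.3. Estimation from the largest counts

For polynomial tails a simpler estimator suffices. Put $\zeta=(2s+6)b_0^{-1}\log n$ and $\tau=n^{-s-2}$. Let $(\tilde\alpha,\tilde\beta)$ be any member of $\mathcal A\times\mathcal B$ satisfying
$$|\log N_i(t)-\tilde\alpha(t)-\tilde\beta(t)Z_i|<\tau\qquad(t\in O_i,\ Z_i\ge\zeta), \tag{4}$$
or an arbitrary member if there is none. The searches in (3) and (4) may be confined to countable dense subsets, which makes the estimators measurable without affecting the proofs.

## 3. Asymptotic minimax properties

### 3.1. Conditions and two general lower bounds

Write $\bar F(z)=F([z,\infty))$. The notation $\asymp$ means that a ratio is bounded above and away from zero. Conditions 1 and 2 are assumed throughout, and Conditions 3 and 4 are alternatives.

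**Condition 1.** Given $(Z,O)$, the process $N$ is Poisson with mean (1), and $(\alpha,\beta)\in\mathcal A\times\mathcal B$.

**Condition 2.** Under $V$, a subject's visits are at least $d_0>0$ apart, and their intensity is bounded above and away from zero on $[0,1]$. In the tied scheme, $\Delta\le\min(d_0/4,t_0,1-t_0)$.

**Condition 3.** For some $\kappa>0$, $\bar F(z)\asymp e^{-\kappa z}$ on $[0,\infty)$.

**Condition 4.** For some $\lambda>2$, $\bar F(z)\asymp(1+z)^{-\lambda}$ on $[0,\infty)$.

The rate will depend on $\beta(t_0)$, so we use a local risk. Fix $b\in(b_0,b_1)$ and $\eta\in(0,1/2)$, and define
$$R_n=\inf\Big\{x>0:\ \inf_{\hat b}\sup\operatorname{pr}\{|\hat b-\beta(t_0)|>x\}\le\eta\Big\}.$$
The supremum is over $\alpha\in\mathcal A$, over $\beta\in\mathcal B$ with $|\beta(t_0)-b|\le1/\log n$, and over the laws allowed by the scheme. The inner infimum is over all estimators, which may be randomized and may use $F$ and $V$. In the tied scheme it is also over $\Delta$.

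**Theorem 1.** *Under Conditions 1 and 2, the following hold for some $c>0$ and all large $n$.*

*(i) If $\int z^2e^{bz}\,dF<\infty$, then $R_n\ge cn^{-s/(2s+1)}$ in all three schemes.*

*(ii) If $\int z^2\,dF<\infty$, then $R_n\ge cn^{-2s/(s+2)}$ in both untied schemes. This remains true if $\Lambda(t\mid Z)$ is observed exactly at every visit.*

Part (i) is the classical bound (Stone, 1980), included as a benchmark: the rate of Wang & Yu cannot be improved while the information is finite. Part (ii) limits the improvement available for any covariate satisfying their moment condition.

### 3.2. Exponential tails

Put $\theta=b/\kappa$ and define
$$r_{\rm tie}=\max\Big(\frac12,\frac\theta2\Big),\qquad r_{\rm ind}=\max\Big(\frac12,\frac{3\theta}{2\theta+4},\frac{2\theta}{\theta+4}\Big),\qquad r_{\rm dep}=\max\Big(\frac12,\frac{\theta}{\theta+1},\frac{2\theta}{\theta+4}\Big).$$

**Theorem 2.** *Under Conditions 1–3, let $r$ be the value belonging to the scheme. Then*
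$$n^{-rs/(r+s)-o(1)}\le R_n\le Cn^{-rs/(r+s)},$$
*and the upper bound is attained by (3). Moreover, $R_n\asymp n^{-rs/(r+s)}$ for tied visits if $\theta\ne1$, for independent visits if $\theta\notin\{1,4\}$, and for dependent visits if $\theta\notin[1,4]$.*

Thus $r_{\rm dep}<r_{\rm ind}<r_{\rm tie}$ for $1<\theta<4$. Ties improve the exponent exactly when $\theta>1$. Independence of visits and covariate improves it exactly when $1<\theta<4$.

The exponents have a common explanation. For accuracy $\delta$, the bandwidth is $h=\delta^{1/s}$. A block is visited by about $\nu=nh\epsilon^{2/\theta}$ subjects whose counts have relative error $\epsilon\in[\delta,1]$. These form about $\nu\min(1,\nu/m)$ pairs, and each pair carries information $(\delta/\epsilon)^2$. With ties the baseline cancels, so $m=1$ suffices. With independent visits the baseline difference within a pair is symmetric and need only be as small as the noise, so $m\asymp1/\epsilon$. With dependent visits it is a bias, so $m\asymp1/\delta$. Optimizing over $\epsilon$ gives the three formulas.

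The value of $\theta$ need not be known in advance.

**Corollary 1.** *Under Conditions 1–3, in either untied scheme there is an estimator whose error is at most $Cn^{-rs/(r+s)}$ with probability at least $1-\eta$, for large $n$ and uniformly over $\mathcal A\times\mathcal B$. Here $r$ is evaluated at $\theta=\beta(t_0)/\kappa$.*

### 3.3. Polynomial tails and uniform convergence

**Theorem 3.** *Assume Conditions 1, 2 and 4. In both untied schemes,*
$$R_n\asymp\rho_n=\Big\{\frac{(\log n)^{2\lambda-1}}{n^2}\Big\}^{s/(s+2)},\qquad \sup_{0\le t\le1}|\tilde\beta(t)-\beta(t)|=O_p(\rho_n),$$
*the latter uniformly over $\mathcal A\times\mathcal B$ and the laws of the scheme. For tied visits, $R_n\asymp\{(\log n)^\lambda/n\}^s$.*

The exponent in Theorem 1(ii) is therefore best possible. For untied visits the pointwise and uniform minimax rates coincide, with no additional logarithm. The reason is that a bounded monotone baseline can rise by a fixed amount in only boundedly many blocks. The estimator (4) needs neither a bandwidth nor the value of $\lambda$.

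## 4. Example

Take $s=2$, the case corresponding to local linear estimation. Under Condition 3 the minimax rate is $n^{-a+o(1)}$, with $a$ as follows.

| Visits | $\theta\le1$ | $1\le\theta\le2$ | $2\le\theta\le4$ | $\theta\ge4$ |
|---|---|---|---|---|
| Tied | $2/5$ | $2\theta/(\theta+4)$ | $2\theta/(\theta+4)$ | $2\theta/(\theta+4)$ |
| Independent | $2/5$ | $6\theta/(7\theta+8)$ | $6\theta/(7\theta+8)$ | $\theta/(\theta+2)$ |
| Dependent | $2/5$ | $2\theta/(3\theta+2)$ | $\theta/(\theta+2)$ | $\theta/(\theta+2)$ |

If $Z$ is log size and size follows Zipf's law, then $\kappa=1$, so any superlinear scaling lies beyond the first threshold. At $\beta(t_0)=2$ the three exponents are $2/3$, $6/11$ and $1/2$. If $Z$ itself has a polynomial tail, then up to logarithms $n^{-2/5}$ improves to $n^{-1}$ without ties and to $n^{-2}$ with them.

## 5. Discussion

With finite information, the lower bound comes from the smoothness of the coefficient and the noise in the counts. Beyond $\theta=1$, the unspecified baseline and the visit scheme also enter the exponent.

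The faster rates have a definite scope. They use the Poisson assumption, and we make no claim for overdispersed counts. They occur when the marginal mean count is infinite, although every conditional mean is finite. The least favourable baselines rise by a constant over a shrinking interval, so a smooth baseline could permit faster rates. The estimators use $s$ and the class bounds, and (3) also uses the constants in Condition 3.

Theorem 2 gives the exponent in every case, but leaves a factor $n^{o(1)}$ undetermined at $\theta=1$, at $\theta=4$ for independent visits, and for $1<\theta\le4$ with dependent visits.

## Appendix 1

### Notation and preliminary lemmas

Throughout, $n$ is large, $M=nh$ and, under Condition 3, $\gamma=2/\theta$. The letter $H$ denotes a large constant. Constants $c,C$ do not depend on $n$ or $H$, whereas $C_H$ may depend on $H$. The design consists of all covariates and visit times. A visitor of a set is a subject with a visit in it. The sets considered have diameter $o(1)$, so this visit is unique, and we denote it by $T_i$.

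**Lemma 1.** *Let $g$ be the difference of two members of $\mathcal B$. Suppose $|g|\le2h^s$ at $p+1$ points that are at least $h$ apart and within $(2p+2)h$ of $t$. Then $|g(t)|\le Ch^s$.*

*Proof.* The Taylor polynomial of degree $p$ of $g$ at $t$ is $O(h^s)$ at these points. The Lagrange weights for evaluating it at $t$ are bounded. ∎

**Lemma 2.** *Let $\Psi(u,v)=E\operatorname{sign}(X-Y)$, where $X,Y$ are independent Poisson variables with means $e^u,e^v$. Then $\Psi(u,v)=-\Psi(v,u)$ and $0\le\partial_u\Psi\le Ce^{u/2}$. For each $B>0$ there is $c_B>0$ such that $\partial_u\Psi\ge c_Be^{u/2}$ whenever $u\ge-B$ and $|u-v|\le Be^{-u/2}$.*

*Proof.* Antisymmetry is immediate, and differentiation gives $\partial_u\Psi=e^u\operatorname{pr}(X-Y\in\{-1,0\})$. By Stirling's formula, every point probability of $X$ is at most $Ce^{-u/2}$.

In the stated range, $|e^u-e^v|=O(e^{u/2})$. Both variables then give probability at least a constant times $e^{-u/2}$ to each integer in $[e^u,e^u+1+e^{u/2}]$, by Stirling's formula for large $u$ and by compactness for bounded $u$. Summing over these integers bounds $\operatorname{pr}(X=Y)$ below by a constant times $e^{-u/2}$. ∎

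All lower bounds use the following hypotheses. Given a polynomially small $\delta$, put $h=C\delta^{1/s}$ and $W=[t_0-h,t_0+h)$. Let $\phi$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For $v=0,1$, set
$$\phi_v(t)=\phi\{(t-t_0)/h+v\},\qquad\psi=\phi_1-\phi_0,\qquad\beta_v=b-\delta+\delta\phi_v.$$
If the constant in $h$ is large, both $\beta_v$ belong to the local class. Also $\beta_v\le b$, $0\le\psi\le1$, $\psi(t_0)=1$, and $\psi$ vanishes outside $W$. By the usual reduction to testing,
$$R_n\ge\delta/2\quad\text{if}\quad \operatorname{TV}(P_0,P_1)<1-2\eta, \tag{A1}$$
where $P_v$ is any mixture of allowed data distributions with coefficient $\beta_v$ and TV is total variation distance.

Let $\mathcal D_j$ be the partition of $W$ into $2^j$ equal half-open intervals. Let $k_j(t)$ count its interior endpoints that are at most $t$. For finitely many levels $j$, weights $q_j>0$ with $\sum q_j\le1$, and numbers $\xi_I\in[0,1]$, define
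$$\alpha_\xi(t)=\frac A2\Big[t+\sum_jq_j2^{-j}\Big\{k_j(t)+\phi_0(t)+\psi(t)\sum_{I\in\mathcal D_j}\xi_I1_I(t)\Big\}\Big]. \tag{A2}$$
On $I$, the expression in braces is a constant plus $(1-\xi_I)\phi_0+\xi_I\phi_1$. Its jumps are nonnegative and its values lie in $[0,2^j]$. Hence $\alpha_\xi(t)-At/2$ is nondecreasing and $0\le\alpha_\xi\le A$. Outside $W$, $\alpha_\xi$ does not depend on $\xi$.

For tied visits we use only level zero, for which $\alpha_\xi$ is continuous. For untied visits, interpolate across the finitely many jumps on intervals so short that, with probability $1-o(1)$, no visit falls in them. This gives members of $\mathcal A$ and changes the data distributions by $o(1)$, so we work directly with (A2).

For a design-dependent function $f=\sum_j\sum_{I\in\mathcal D_j}c_I1_I$, define the cost
$$\mathcal C=\sum_j\frac{4^j}{q_j^2}\sum_{I\in\mathcal D_j}c_I^2+\sum_ie^{bZ_i}\{Z_i-f(T_i)\}^2,$$
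where $i$ runs over the visitors of $W$.

**Lemma 3.** *(i) Fix the design, and suppose $\xi^0,\xi^1$ have entries in $[0,1]$ and satisfy*
$$\xi_I^1=\xi_I^0-2^{j+1}\delta c_I/(Aq_j)\qquad(I\in\mathcal D_j). \tag{A3}$$
*The laws of the counts under $(\alpha_{\xi^0},\beta_0)$ and $(\alpha_{\xi^1},\beta_1)$ have squared total variation distance at most*
$$C\sum_i\min\big[1,\delta^2e^{bZ_i}\{Z_i-f(T_i)\}^2\big].$$

*(ii) Let the design have the same law under both hypotheses. Let $P_v$ be the mixture in which the $\xi_I$ are independent of each other and of the design, with density $2\sin^2(\pi x)$ on $[0,1]$. For any design event $\mathcal E$,*
$$\operatorname{TV}(P_0,P_1)\le\operatorname{pr}(\mathcal E^c)+C\delta\{E(\mathcal C1_{\mathcal E})\}^{1/2}.$$

*Proof.* Under (A3), the log means differ by $\delta\psi(t)\{z-f(t)\}$. For a visitor $i$, only the count increments ending and starting at $T_i$ are affected. Let $\Lambda_0,\Lambda_1$ be the two means at $T_i$. The mean of each affected increment changes by $|\Lambda_1-\Lambda_0|$. Under hypothesis $v$ it is at least $c\Lambda_v$, because the log mean rises by at least $Ad_0/4$ between visits.

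The squared Hellinger distance between Poisson laws with means $x,y$ is at most $(x-y)^2/\max(x,y)$. Since $\Lambda_v\le e^{A+bZ_i}$, subject $i$ contributes at most $C\delta^2e^{bZ_i}\{Z_i-f(T_i)\}^2$, and never more than two. Squared Hellinger distance is subadditive over products and dominates squared total variation. This proves (i).

The square root of the density in (ii) is Lipschitz on $\mathbb R$ and has compact support. Translating the product prior by a vector $x$ therefore moves it by at most $C\|x\|_2$ in Hellinger distance. Given the design, we can couple two draws from the prior so that (A3) fails with probability at most $C\delta(\sum_j4^jq_j^{-2}\sum_Ic_I^2)^{1/2}$. Apply (i), average over the design and use Jensen's inequality. ∎

The next lemma constructs a function $f$ that follows the largest nearby covariate.

**Lemma 4.** *Suppose visits are independent. Let $1\le j_0<J$ and $0\le\zeta_{j_0}\le\dots\le\zeta_J$. Put $Q_j=\int(z-\zeta_j)_+^2\,dF$ and*
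$$w_{j_0}=4^{j_0}MQ_{j_0},\qquad w_j=2^jM^2\bar F(\zeta_j)Q_j\quad(j>j_0).$$
*There are weights, a function $f$ and an event $\mathcal E$ with $\operatorname{pr}(\mathcal E^c)\le CM^22^{-J}\bar F(\zeta_J)^2$ such that $E(\mathcal C1_{\mathcal E})$ is at most a constant times*
$$\begin{aligned}&\zeta_{j_0}^2+\Big(\sum_{j=j_0}^Jw_j^{1/3}\Big)^3+M^2\sum_{j=j_0}^{J-1}2^{-j}Q_j\int_{[\zeta_j,\zeta_{j+1})}e^{bz}\,dF\\&\qquad+M\int_{[0,\zeta_{j_0})}e^{bz}\{(\zeta_{j_0}-z)^2+M2^{-j_0}Q_{j_0}\}\,dF.\end{aligned}\tag{A4}$$
*On $\mathcal E$, $f(T_i)=Z_i$ whenever $Z_i\ge\zeta_J$.*

*Proof.* Let $X_I$ be the largest covariate among visitors of $I$, or $-\infty$ if there are none. At level $j_0$ put $f_I=\max(X_I,\zeta_{j_0})$. At level $j>j_0$, with parent interval $I'$, put $f_I=X_I$ if $X_I\ge\zeta_j$, and $f_I=f_{I'}$ otherwise. Let $f=f_I$ on each $I\in\mathcal D_J$. Its coefficients are $c_W=\zeta_{j_0}$ at level zero, $c_I=f_I-\zeta_{j_0}$ at level $j_0$, and $c_I=f_I-f_{I'}$ at later levels.

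A subject visits a given level-$j$ interval with probability at most $Ch2^{-j}$, independently of its covariate. Let $\mathcal E$ be the event that no level-$J$ interval has two visitors with covariates at least $\zeta_J$. A union bound gives the bound on $\operatorname{pr}(\mathcal E^c)$, and the last assertion of the lemma follows from the construction.

At level $j_0$, $c_I^2\le\sum_{T_i\in I}(Z_i-\zeta_{j_0})_+^2$. At a later level $j$, $c_I$ can be nonzero only if $\zeta_j\le X_I<X_{I'}$, and then $c_I=X_I-X_{I'}$. Thus
$$c_I^2\le\sum_{i\ne i':\,T_i,T_{i'}\in I'}1(Z_i\ge\zeta_j)(Z_{i'}-\zeta_j)_+^2.$$
In both cases, $4^jE\sum_{I\in\mathcal D_j}c_I^2\le Cw_j$. Take $q_0=1/2$ and $q_j=w_j^{1/3}/(2\sum_kw_k^{1/3})$, omitting levels with $w_j=0$. This gives the first two terms of (A4).

Suppose $\zeta_j\le Z_i<\zeta_{j+1}$ and $T_i\in I\in\mathcal D_j$. Then $Z_i\le f(T_i)\le X_I$, so
$$\{f(T_i)-Z_i\}^2\le\sum_{i'\ne i:\,T_{i'}\in I}(Z_{i'}-\zeta_j)_+^2.$$
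Given subject $i$, the right side has mean at most $CM2^{-j}Q_j$. This gives the third term.

If $Z_i<\zeta_{j_0}$, then $\zeta_{j_0}\le f(T_i)\le\max(X_I,\zeta_{j_0})$, where $T_i\in I\in\mathcal D_{j_0}$. The same calculation gives the fourth term. ∎

## Appendix 2

### Proofs of the theorems

**Proof of Theorem 1.** Generate appointments from $F\times V$. In every scheme, a subject visits $W$ with probability at most $Ch$. For tied visits this holds for every mesh: $W$ contains no grid point if $\Delta>2h$, and otherwise an appointment moves by at most $2h$.

For (i), take $f=0$ in Lemma 3(ii). Then $E\mathcal C\le CM$, and (A1) applies with $\delta=cn^{-s/(2s+1)}$ for small $c$.

For (ii), use Lemma 4 with $j_0=1$, all $\zeta_j=0$ and $2^J\asymp HM^2$. Then (A4) is at most $C_HM^4$, so
$$\operatorname{TV}(P_0,P_1)\le C/H+C_H\delta M^2.$$
Choose $H$ large, and then $\delta=cn^{-2s/(s+2)}$ with $c$ small. On $\mathcal E$ every visitor has $f(T_i)=Z_i$. Whenever (A3) also holds, the two mean functions agree at every visit. The bound therefore holds for exactly observed means as well. ∎

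For the upper bound in Theorem 2, fix $\Gamma$ so large that $F([\zeta,\zeta+\Gamma])\asymp e^{-\kappa\zeta}$ for all $\zeta\ge0$.

**Lemma 5.** *Assume Conditions 1–3, $b\in[b_0,b_1]$ and $|\beta(t_0)-b|\le1/\log n$. Let $n^{-s}\le\delta\le n^{-c}$ and $\delta\le\epsilon\le1$. Take $h=\delta^{1/s}$ and $e^{b\zeta}=\epsilon^{-2}$. Take $m=1$, $\lceil1/\epsilon\rceil$ or $\lceil H/\delta\rceil$ for tied, independent or dependent visits, respectively, with $\Delta=h$ in the tied case. Put $\nu=M\epsilon^\gamma$ and $K=\nu\min(1,\nu/m)$. If $K\delta^2/\epsilon^2\ge H$, then, uniformly in the parameters and in $b$,*
$$\operatorname{pr}\{|\hat\beta(t_0)-\beta(t_0)|>C\delta\}\le C/H+o(1).$$

*Proof.* The truncation of $n'$ has probability $o(1)$ and can be ignored. The numbers of lower and upper visitors in the cells are then independent Poisson variables with means of order $x=\nu/m$. The minimum of two such variables has mean of order $\min(x,x^2)=K/m$ and variance at most $CK/m$. For the variance, bound the squared minimum by the product when $x\le1$, and use the sum of the variances otherwise.

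Fix a block. Since $\zeta\le C\log n$ and $\beta$ varies by $O(h^{\min(s,1)})$ between $t_0$ and the block, $\Lambda(t\mid z)\asymp\epsilon^{-2}$ there for lower covariates $z$. The function $\omega=\alpha+(\zeta+\Gamma)\beta$ rises by at most a constant $C_1$ over the block. Call a cell good if $\omega$ rises by at most $2C_1/m$ over it. At least half the cells are good. By Chebyshev's inequality they contain at least $cK$ pairs, except with probability $C/K\le C/H$.

Condition on the sigma-field $\mathcal G$ generated by $n'$, the covariates and the cell memberships. The pairs are then independent. For a pair, put
$$u=\log\Lambda(T_i\mid Z_j),\qquad v=\log\Lambda(T_j\mid Z_j).$$
Given also the visit times, $S_{ij}\{\beta(T_i)-y\}$ has mean $\Psi\{u+y(Z_i-Z_j),v\}$ for $|y|\le\delta$. In a good cell $|u-v|\le C\epsilon$; with ties, $u=v$. Write $\bar S(y)=E\{S_k(\beta-y)\mid\mathcal G\}$. Since $Z_i-Z_j\ge1$, Lemma 2 gives, outside the exceptional event,
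$$\min\{\bar S(\delta)-\bar S(0),\ \bar S(0)-\bar S(-\delta)\}\ge5a,\qquad a=cK\delta/\epsilon.$$
Here the other cells contribute nonnegative amounts, by monotonicity.

For tied visits, $\bar S(0)=0$. The same is true for independent visits, because $T_i,T_j$ are exchangeable given $\mathcal G$ and $\Psi$ is antisymmetric. For dependent visits, $|\Psi(u,v)|\le C|u-v|/\epsilon$. Summing the increments of $\omega$ over cells gives
$$E|\bar S(0)|\le CK/(m\epsilon)\le Ca/H.$$
Also $E\operatorname{var}\{S_k(\beta-y)\mid\mathcal G\}\le CK\le Ca^2/H$. By Markov's and Chebyshev's inequalities, except with probability $C/H$, every block satisfies
$$|S_k(\beta)|\le2a,\qquad S_k(\beta-\delta)\ge3a,\qquad S_k(\beta+\delta)\le-3a.$$
Then $|S_k(\hat\beta)|\le2a$. By monotonicity, $\hat\beta-\beta$ cannot exceed $\delta$ throughout a block, nor stay below $-\delta$. By continuity, each block contains a point where $|\hat\beta-\beta|\le\delta$. Apply Lemma 1. ∎

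**Proof of Theorem 2: upper bounds.** Define $\delta$ by $\delta=C_0M^{-r}$ and $M=n\delta^{1/s}$, so that $\delta\asymp n^{-rs/(r+s)}$. For large $n$, the following choices satisfy $\delta\le\epsilon\le1$ and give the stated bounds.

| Scheme | $r$ | $\epsilon$ | Lower bound on $K\delta^2/\epsilon^2$ |
|---|---|---|---|
| Any | $1/2$ | $1$ | $C_0^2$ |
| Tied | $1/\gamma$ | $\delta$ | $C_0^\gamma$ |
| Independent | $3/(2+2\gamma)$ | $M^{-1/(1+\gamma)}$ | $C_0^2/2$ |
| Dependent | $2/(2+\gamma)$ | $\delta^{1/2}$ | $\min\{C_0^{1+\gamma/2},C_0^{2+\gamma}/(2H)\}$ |
| Either untied | $2/(1+2\gamma)$ | $\delta$ | $C_0^{1+2\gamma}/(2H)$ |

Choose $H$ large, then $C_0$ large, and apply Lemma 5. Since $\gamma=2/\theta$, the rows give all the terms in $r_{\rm tie}$, $r_{\rm ind}$ and $r_{\rm dep}$. ∎

**Proof of Theorem 2: lower bounds for tied and independent visits.** Theorem 1(i) covers $\theta<1$. Summing over unit intervals shows that
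$$\int_{[0,\zeta]}e^{bz}(1+\zeta-z)^2\,dF\le\begin{cases}Ce^{(b-\kappa)\zeta},&\theta>1,\\C(1+\zeta)^3,&\theta=1.\end{cases}\tag{A5}$$

In any scheme, generate appointments from $F\times V$ and take the constant function $f=\zeta=\kappa^{-1}\log(HM)$, with $q_0=1$. Let $\mathcal E$ be the event that no visitor of $W$ has $Z>\zeta$. Then $\operatorname{pr}(\mathcal E^c)\le C/H$. By (A5), $E(\mathcal C1_{\mathcal E})$ is at most $C_HM^\theta$ for $\theta>1$, and at most $C_HM\log^3M$ for $\theta=1$. Lemma 3 and (A1) give the result for tied visits, and for every scheme at $\theta=1$.

For independent visits and $\theta>1$, use Lemma 4 with
$$e^{b\zeta_j}=4^j,\qquad2^{j_0}\asymp M^{1/(1+\gamma)},\qquad2^J\asymp(HM^2)^{1/(1+2\gamma)}.$$
Here $\bar F(\zeta_j)\asymp Q_j\asymp2^{-j\gamma}$. Thus $\operatorname{pr}(\mathcal E^c)\le C/H$ and
$$w_j\asymp M^22^{j(1-2\gamma)}\qquad(j_0\le j\le J).$$
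The third term of (A4) is $O(\sum w_j)$, and the fourth is $O(w_{j_0})$ by (A5). The sums are dominated by level $j_0$ if $\theta<4$, and by level $J$ if $\theta>4$. Consequently
$$E(\mathcal C1_{\mathcal E})\le C_H\begin{cases}M^{3/(1+\gamma)},&1<\theta<4,\\M^2\log^3M,&\theta=4,\\M^{4/(1+2\gamma)},&\theta>4.\end{cases}$$
The power of $M$ is $2r_{\rm ind}$ in each case. Apply Lemma 3 and (A1), taking $H$ large and then $\delta^2$ times this bound to be a small constant. The independent scheme is contained in the dependent scheme, so this also settles dependent visits for $\theta>4$. ∎

**Proof of Theorem 2: lower bound for dependent visits when $1<\theta\le4$.** We correlate the design with the baseline, as in the mixture bounds of Robins et al. (2009). Matching design-weighted moments under a rough density is also used by Aronow & Lopatto (2026). Here we need the posterior of the baseline in each cell to be translated in proportion to the largest covariate seen there.

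*Step 1: parameters.* Put $r=r_{\rm dep}\le1$ and $l=\log n$. Fix $\iota\in(0,1)$ and an integer $D>2/\iota$. Define $\delta$, $\zeta$ and $z^*$ by
$$\delta=M^{-r-\iota},\qquad e^{\kappa\zeta}=M^{1-r},\qquad z^*=2l/\kappa.$$
Use a single level of (A2), with weight one and $m\asymp\delta^{-1}l^{-2D-4}$ cells. Set $\sigma=4ml\delta/A\asymp l^{-2D-3}$. The baseline is specified by $\xi_I=1/2-G_I/(2l)$, truncated to $[0,1]$.

Call a visitor marked if $Z\ge\zeta$. Let $X_I$ be the largest marked covariate in $I$, truncated at $z^*$, and put $X_I=0$ if there is none. For $|G_I^0|,|G_I^1|\le l$, relation (A3) with $f=\sum X_I1_I$ is
$$G_I^1=G_I^0+\sigma X_I. \tag{A6}$$

*Step 2: a random visit density.* Put $y_k=1-k/l^2$ for $k=0,\dots,D$. Lagrange extrapolation to zero gives numbers $a_k$ with
$$|a_k|\le l^{2D},\qquad\sum_ka_ky_k^d=1(d=0)\quad(d=0,\dots,D). \tag{A7}$$
The following construction is made independently in each cell. Under hypothesis $v$, draw a standard normal $G$. Then draw a Poisson process of points $(u,k)$ in $[0,z^*]\times\{0,\dots,D\}$, with intensity
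$$\{1/z^*-va_k(\sigma G-\sigma^2u)1(|G|\le l)\}\,du.$$
The second term is $O(l^{-2})$, so the intensity lies between zero and $2/z^*$. Define
$$\chi(z)=\prod_{(u,k)}y_k^{1(z>u)}\le1.$$

Take $z_1,\dots,z_d$ with $d\le D$. Put $X=\min(z^*,\max z_i)$, with $X=0$ if $d=0$. The generating functional of the Poisson process and (A7) give, for $|G|\le l$,
$$\begin{aligned}\log\frac{E_1\{\prod_i\chi(z_i)\mid G\}}{E_0\prod_i\chi(z_i)}&=-\int_0^{z^*}\sum_ka_k\big(y_k^{\#\{i:z_i>u\}}-1\big)(\sigma G-\sigma^2u)\,du\\&=\sigma XG-\sigma^2X^2/2.\end{aligned}\tag{A8}$$

Let $\mu$ be the restriction of $2n(F\times V)$ to marked visitors of the cell. Its mass satisfies
$$|\mu|\le CMe^{-\kappa\zeta}/m\le CM^{-\iota}l^{2D+4}.$$
The prior for $(G,\chi)$ is the law just constructed, reweighted proportionally to $\exp(\int\chi\,d\mu)$. This reweighting multiplies probabilities by at most two. The number of points $(u,k)$ exceeds $l$ with probability smaller than every power of $n^{-1}$, as does the event $|G|>l/4$. Hence, with probability $1-o(1)$, all cells have $\chi\ge1-D/l$ and $|G|\le l/4$.

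Given these parameters, generate subjects as a Poisson process. Its intensity is $\chi\,d\mu$ on the marked visitors of each cell and $2n(F\times V)$ elsewhere. With probability $1-o(1)$, the normalized intensity is an allowed dependent law and there are at least $n$ subjects. An estimator for $n$ subjects can be applied to a random subsample. It therefore suffices to show that the two mixtures in this experiment have total variation distance $o(1)$.

*Step 3: coupling the designs.* The reweighting cancels the factor $\exp(-\int\chi\,d\mu)$ in the likelihood of the marked visitors. Let $\varphi$ be the standard normal density. By (A8), for $d\le D$ and $|G|\le l$, the joint density of $G$ and a configuration of $d$ marked visitors, relative to $dG\,\mu^{\otimes d}/d!$, is
$$C_v\,\varphi(G-v\sigma X)\,E_0\prod_{i=1}^d\chi(z_i),$$
where $C_v$ depends on neither $d$ nor the configuration.

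The two laws of $(G-v\sigma X,\text{configuration})$ therefore have the same conditional distribution on the set $\{d\le D,\ |G-v\sigma X|\le l/2\}$. Under either hypothesis, its complement has probability at most $|\mu|^{D+1}+Ce^{-cl^2}$. Since $m\le M^2$ and $D\iota>2$, the sum of these probabilities over cells is $o(1)$. The remaining subjects have the same design law under both hypotheses. Thus we can couple the experiments so that, with probability $1-o(1)$, their designs coincide and (A6) holds in every cell.

*Step 4: comparing the counts.* The design intensity is at most $2n(F\times V)$, so all covariates are at most $z^*$ with probability $1-o(1)$. On this event, a marked visitor with the largest covariate in its cell contributes nothing to the sum in Lemma 3(i). The expected sum on this event is therefore at most
$$Cl^2\Big\{M\delta^2\int_{[0,\zeta)}e^{bz}\,dF+\frac{M^2}m\int_{[\zeta,z^*]}\min(1,\delta^2e^{bz})\bar F(z)\,dF\Big\}.$$
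The function $\min(1,\delta^2e^{bz})e^{-2\kappa z}$ is maximized over $z\ge\zeta$ either at $\zeta$ or where $e^{bz}=\delta^{-2}$. Summing over unit intervals bounds the last display by a power of $l$ times
$$M\delta^2e^{(b-\kappa)\zeta}(1+M\delta e^{-\kappa\zeta})+M^2\delta^{1+2\gamma}.$$
The first term is at most $2M^{\theta-r(\theta+1)-2\iota}\le2M^{-2\iota}$, because $r\ge\theta/(\theta+1)$. The second is at most $M^{-\iota}$, because $r\ge2/(1+2\gamma)$. The total variation distance thus tends to zero, and
$$R_n\ge\delta/2\asymp n^{-(r+\iota)s/(r+\iota+s)}.$$
Since $\iota$ is arbitrary, the result follows. ∎

**Proof of Corollary 1.** Apply the first row of the table to half of the sample. This choice has $\zeta=0$ and does not use $b$. It gives a pilot $\hat b\in[b_0,b_1]$ with $|\hat b-\beta(t_0)|\le1/\log n$, with probability at least $1-\eta/2$. Apply Lemma 5 to the other half with $b=\hat b$ and error probability $\eta/2$. The constants are uniform in $b$. The exponent is Lipschitz in $b$, so replacing $\hat b$ by $\beta(t_0)$ changes the rate by a bounded factor. ∎

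**Proof of Theorem 3: lower bounds.** For untied visits, use Lemma 4 with $j_0=1$, all $\zeta_j=\zeta=b^{-1}\log M$, and $2^J\asymp HM^2\bar F(\zeta)^2$. Here $\bar F(\zeta)\asymp\zeta^{-\lambda}$ and $Q_j\asymp\zeta^{2-\lambda}$. The third term of (A4) vanishes and the fourth is $O(M^3)$. Thus
$$\operatorname{pr}(\mathcal E^c)\le C/H,\qquad E(\mathcal C1_{\mathcal E})\le C_HM^4\zeta^{2-4\lambda}.$$
For $\delta=c\rho_n$ we have $\delta M^2\zeta^{1-2\lambda}\asymp c^{1+2/s}$. Lemma 3 and (A1) give the bound.

For tied visits, take $\delta=c\{(\log n)^\lambda/n\}^s$, $\zeta=b^{-1}\log(1/\delta)$ and $f=0$. For every mesh, the probability that some visitor of $W$ has $Z\ge\zeta$ is at most $CM\zeta^{-\lambda}\le Cc^{1/s}$. On the complementary event $\mathcal E$,
$$\delta^2E(\mathcal C1_{\mathcal E})\le C\delta M\zeta^2\to0.$$
Again Lemma 3 and (A1) apply. ∎

**Proof of Theorem 3: upper bounds.** Take $\zeta$ and $\tau$ as in §2.3. There are $O(n)$ visits, and every mean appearing in (4) is at least $cn^{2s+6}$. By Chebyshev's inequality and a union bound, the true parameters satisfy (4) with probability $1-O(1/n)$. We work on this event.

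Choose $\Gamma>1$ so large that the groups $Z\in[\zeta,\Gamma\zeta]$ and $Z\in[2\Gamma\zeta,2\Gamma^2\zeta]$ both have probability of order $\zeta^{-\lambda}$. Put $g=\tilde\beta-\beta$ and $\omega=\alpha+2\Gamma^2\zeta\beta$. Consider visits $t\le t'$ of subjects in these groups, with covariates $z,z'$. At each visit, the fitted and true log means differ by at most $2\tau$. Subtracting, and using the monotonicity of $\tilde\alpha$ and $\tilde\beta$, gives
$$g(t)(z'-z)\le\omega(t')-\omega(t)+4\tau. \tag{A9}$$
To find suitable pairs we may restrict attention to a Poisson number of subjects with mean $n/2$, at a cost of $o(1)$ in probability.

For untied visits, partition $[0,1]$ into blocks of length $h\asymp H(\zeta^{2\lambda-1}/n^2)^{1/(s+2)}$. Put $\delta=h^s$ and $\nu=nh\zeta^{-\lambda}$. Then $\nu\ge n^c$ and $\nu^2\delta\zeta\ge cH$. Let $\omega_k$ be the increment of $\omega$ over block $k$, and divide this block into
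$$m_k=\lceil\nu+2\omega_k/(\delta\zeta)\rceil$$
equal cells. In at least half of them, $\omega$ rises by at most $\delta\zeta$.

With probability at least $c(\nu/m_k)^2$, such a cell has a visitor from the first group in its left half and one from the second group in its right half. The same holds with the groups reversed. Cells within a block are independent. Both orders therefore occur in the block, except with probability at most
$$2\exp(-c\nu^2/m_k)\le2e^{-c\nu}+C\omega_k^2/H^2.$$
Since $\sum_k\omega_k^2\le8A^2+C\zeta^2h^{\min(s,1)}\le C$, both orders occur in every block except with probability $C/H^2+o(1)$.

By (A9), every block then contains a point where $g\le2\delta$ and a point where $g\ge-2\delta$. By continuity it contains one where $|g|\le2\delta$. Lemma 1, applied to alternate blocks, gives $\sup|g|\le C\delta\le C_H\rho_n$.

For tied visits, take $\Delta=h=H\zeta^\lambda/n$. Except with probability $Ce^{-cH}+o(1)$, both groups visit each of the first $p+1$ grid points to the right of $t_0$. Applying (A9) with $t=t'$, in both orders, gives $|g|\le4\tau/\zeta\le h^s$ at those points. Lemma 1 completes the proof. ∎
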